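# The SAT Similarity Transition on Arbitrary Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract** The major similarity degree of random $k$-SAT is the similarity at which the expected number of pairs of solutions is largest. Xu and Li found that it jumps when $k\ge5$. We ask whether the number 5 depends on their uniform model. Let the variable sets of the clauses be drawn from an arbitrary $k$-uniform hypergraph, with repeated edges allowed, and let the signs be uniformly random. For $2\le k\le4$ we prove that no hypergraph produces a transition of any order: every limiting similarity curve is nondecreasing and real analytic at all positive densities. Moreover, the major similarity degree and the second moment of the number of solutions can be approximated in randomized polynomial time. For every $k\ge5$ we prove that, on suitable hypergraphs, the major similarity degree jumps downward arbitrarily many times, and that both approximation problems are NP-hard.

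Counting pairs of solutions is one of the basic tools in the study of random formulas. The expected number of pairs at each distance decides whether the second moment method succeeds [3], and it gives a first picture of the solution space. Xu and Li [1,2] studied the similarity at which this expectation peaks. For uniformly random $k$-SAT they proved that the peak moves upward as clauses are added and makes one jump, provided $k\ge5$. The condition on $k$ comes from the shape of a function of one variable, and that function is available only because all sets of $k$ variables are equally likely. Clauses could instead be concentrated on communities, on a lattice, or on a few popular variables. Can some arrangement of 3-clauses or 4-clauses produce the jump? Can some arrangement of 5-clauses do more than jump once?

In this paper we first extend the definition to formulas with $m$ clauses on $n$ variables whose variable sets come from any given hypergraph. We then prove that the step from $k=4$ to $k=5$ is the exact boundary for continuity, for monotonicity and, unless NP = RP, for efficient approximation. For $k\le4$, all limiting curves are analytic and nondecreasing (Theorem 1). A randomized polynomial-time algorithm finds the major similarity degree within $O(\sqrt{\ln n/n})$ and the second moment within a factor $1\pm\varepsilon$ (Theorem 2). For $k\ge5$, one added clause can lower the major similarity degree by a constant (Theorem 3). It is also NP-hard to find it within a small constant, or to find the second moment within a factor $\exp(n^{1-\varepsilon})$, even when $m=O(n)$ (Theorem 4). As in [1], all statements concern expected numbers of pairs.

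The closest earlier work is on the hard-core model on bipartite graphs with degrees bounded on one side, studied by Liu and Lu [4] and by Chen, Liu and Yin [5]. We show that the pair count is such a model with an additional global interaction, caused by fixing the number of clauses. Without that interaction, Theorems 12 and 16 of [5] give uniqueness and spectral independence at all the activities we need when $k\le4$, so our sampling lemma (Lemma 5) is essentially theirs. For analyticity we prove a zero-free sector that is independent of the degrees and the activities. The proof combines a recursion of the kind used in [4,6] with contraction in the complex plane, as in [7,8]. The global interaction turns out to be harmless for $k\le4$, and it is the source of both phenomena for $k\ge5$. The idea of obtaining NP-hardness from two-phase gadgets under a global constraint is taken from the work of Carlson, Davies, Kolla and Perkins [9] on the Ising model at fixed magnetization. To make the similarity itself non-monotone and hard to locate, we use two kinds of gadget that trade clause weight for similarity at different rates.

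## 1 Definitions and lemmas

**Definition 1** *Random $k$-SAT on a hypergraph*

Let $k\ge2$. A *hypergraph* $H$ is a list of $M\ge1$ sets, called *scopes*, each consisting of $k$ of the $n$ variables. Repetitions are allowed. The random formula has $m\ge1$ independent clauses. Each takes a uniformly random scope from the list and negates each of its variables independently with probability $1/2$. The number of solutions is denoted by $Z$.

**Definition 2** *Major similarity degree*

Let $A_s^{Sat}$ be the set of ordered pairs of solutions that agree on exactly $sn$ variables. The major similarity degree $s_{mj}(H,m)$ is a value $s\in\{0,1/n,\dots,1\}$ maximizing $\mathbb E|A_s^{Sat}|$.

**Note 1** All our statements hold however ties are broken. If $H$ lists every $k$-set once, we have the model of [1], and the limit points of $s_{mj}(H,\lceil rn\rceil)$ are major similarity degrees in the sense of that paper.

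Describe a pair of assignments by $x\in\{0,1\}^n$, where $x_v=1$ means that they agree at $v$. Put

$$|x|=\sum_v x_v,\qquad x_e=\prod_{v\in e}x_v,\qquad P(x)=\frac1M\sum_{e\in H}x_e,\qquad q=2^k-2 .$$

On a scope $e$, the pair excludes one sign pattern if $x_e=1$ and two otherwise. Each $x$ describes $2^n$ pairs. Hence

$$\mathbb E|A_s^{Sat}|=2^{n-km}\sum_{|x|=sn}(q+P(x))^m. \tag{1}$$

For any $t>0$, define

$$y(x)=\frac{t(q+P(x))}{m},\qquad \phi(y)=y-1-\ln y\ge0,\qquad K(t)=2^{n-km}(m/t)^me^{tq-m}.$$

Then (1) can be rewritten as

$$\mathbb E|A_s^{Sat}|=K(t)\sum_{|x|=sn}\exp\big(tP(x)-m\phi(y(x))\big). \tag{2}$$

Summing over $s$ gives $\mathbb EZ^2$. The term $m\phi(y)$ is the global interaction. We first study the sum without it, in a class of models that is closed under fixing variables.

**Definition 3** *Systems and their perturbations*

A *system* is a finite set $V$ with a list of subsets $e$ of size at most 4, possibly empty, having activities $\lambda_e\ge0$. Its partition function is

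$$G=\sum_{x\in\{0,1\}^V}z^{|x|}\prod_e(1+\lambda_ex_e),\qquad z=1 .$$

For $S\subseteq V$, let $p_S$ be the part of this sum with $x_S=1$, divided by $G$.

Fix $\delta=10^{-5}$ and $L=1/\delta$. A *perturbation* replaces $z$ by $e^{\xi_0}$ and each $\lambda_e$ by $((1+\lambda_e)^{1+\theta}-1)e^{\xi_e}$, where $\theta,\xi_0,\xi_e$ are complex numbers of modulus at most $\delta$. Perturbed quantities carry a tilde.

**Lemma 1** (a) *Let $\lambda\ge0$, $1/8\le p\le1$, $g=\ln(1+\lambda p)$, $|\theta|\le\delta$ and $|\omega|\le0.0091$. Then*

$$1+((1+\lambda)^{1+\theta}-1)pe^{\omega}=e^{\tilde g}\quad\text{with}\quad|\tilde g-g|\le0.01g .$$

(b) *Let $h\ge0$ and $|\tilde h-h|\le0.01h+\delta$. Then $1+e^{-\tilde h}=(1+e^{-h})e^{\omega}$ with $|\omega|\le0.003$.*

**Proof.** We use $|\ln(1+u)|\le|u|/(1-|u|)$ for $|u|<1$, and $|e^w-1|\le|w|e^{|w|}$.

(a) Put $a=\ln(1+\lambda)$ and $\tilde p=pe^\omega$. The left side equals $e^ge^{a\theta}(1+u_1)(1+u_2)$, where

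$$u_1=\frac{\lambda(\tilde p-p)}{1+\lambda p},\qquad u_2=\frac{(1-\tilde p)(e^{-a\theta}-1)}{1+\lambda\tilde p}.$$

Since $|e^\omega-1|\le0.0092$, we have $|u_1|\le0.0092(1-e^{-g})\le0.0092\min(1,g)$. We also have $|1-\tilde p|\le1$ and $|1+\lambda\tilde p|\ge0.99e^g$. Concavity in $p$ gives $g\ge pa$, so $|a\theta|\le8\delta g$. Therefore

$$|u_2|\le9\delta ge^{-g/2}\le9\delta\min(1,g).$$

Taking logarithms of the factors gives $|\tilde g-g|\le(8\delta+0.0093+10\delta)g\le0.01g$.

(b) The minimum of $0.28(1+e^h)-h$ is $1.28+\ln0.28>0$, so $h/(1+e^h)\le0.28$. It follows that $he^{0.01h}/(1+e^h)\le0.29$ for $h\le3$. The same bound holds for $h\ge3$, where $he^{-0.99h}<0.16$. Thus

$$\left|\frac{1+e^{-\tilde h}}{1+e^{-h}}-1\right|\le\frac{(0.01h+\delta)e^{0.01h+\delta}}{1+e^h}\le e^\delta(0.0029+\delta)\le0.00292,$$

which gives $|\omega|\le0.003$. ∎

**Lemma 2** *In every system, $p_S\ge2^{-|S|}$. Under every perturbation, $\tilde G\ne0$ and $\tilde p_S=p_Se^{\omega}$ with $|\omega|\le0.003|S|$.*

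**Proof.** We use induction on $|V|$. If $V$ is empty, then $\tilde G$ is a product of factors that are nonzero by Lemma 1(a) with $p=1$.

Otherwise take $v\in V$, and let $e_1,\dots,e_d$ be the listed sets containing $v$. For $0\le j\le d$, let system $j$ on $V\setminus v$ consist of the sets not containing $v$, together with $e_1\setminus v,\dots,e_j\setminus v$. Activities and perturbations are inherited. Write $G_j$ and $p^{(j)}$ for its quantities. Both with and without the perturbation,

$$G=G_0+zG_d,\qquad \frac{G_j}{G_{j-1}}=1+\lambda_{e_j}\,p^{(j-1)}_{e_j\setminus v}. \tag{3}$$

The denominators are nonzero by induction.

Since $|e_j\setminus v|\le3$, the last factor in (3) lies in $[1/8,1]$, and the perturbation multiplies it by $e^\omega$ with $|\omega|\le0.009$. As $0.009+\delta\le0.0091$, Lemma 1(a) applies to every ratio in (3). Put $h=\ln(G_d/G_0)\ge0$. Multiplying the ratios, we obtain

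$$e^{\xi_0}\tilde G_d/\tilde G_0=e^{\tilde h},\qquad|\tilde h-h|\le0.01h+\delta .$$

By Lemma 1(b), $\tilde G=\tilde G_0e^{\tilde h}(1+e^{-\tilde h})\ne0$. Also $p_{\{v\}}=1/(1+e^{-h})\ge1/2$ and $\tilde p_{\{v\}}=1/(1+e^{-\tilde h})$, so Lemma 1(b) proves the claim for $S=\{v\}$. For any $S$ containing $v$, it follows from $p_S=p_{\{v\}}\,p^{(d)}_{S\setminus v}$ and induction. ∎

In particular, $|\tilde p_S-p_S|\le p_S$ when $|S|\le4$. Suppose that the vector of perturbation parameters is $w$ times a fixed vector with entries of modulus at most 1. Then $\tilde p_S$ is holomorphic in $w$, and the Schwarz lemma gives

$$|\tilde p_S-p_S|\le L|w|\,p_S\qquad(|w|\le\delta,\ |S|\le4). \tag{4}$$

For a hypergraph $H$, define

$$G(t)=\sum_xe^{tP(x)},\qquad \mu_t(x)=\frac{e^{tP(x)}}{G(t)} .$$

Let $\mathbb E_t$ denote the mean under $\mu_t$, and put $\bar s(t)=\mathbb E_t|x|/n$ and $\bar P(t)=\mathbb E_tP$. For $k\le4$ this is the system with all activities equal to $e^{t/M}-1$. The parameter $\theta$ replaces $t$ by $t(1+\theta)$.

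**Lemma 3** *Let $k\le4$. The functions $\bar s$ and $\bar P$ are holomorphic and bounded by 2 on the sector $\Omega=\{t(1+\theta):t>0,\ |\theta|<\delta\}$. For real $t>0$ and $0\le u\le1$,*

$$0\le t\bar s'(t)\le L,\qquad 0\le t\bar P'(t)=t\operatorname{Var}_tP\le L,$$

$$\mu_t\big(\,\big||x|/n-\bar s(t)\big|\ge u\big)\le2e^{-\delta nu^2/2}.$$

**Proof.** Both functions are averages of quantities $p_S$ with $|S|\le4$. So the first assertion follows from Lemma 2, and the upper bounds on the derivatives follow from (4). The function $P$ is increasing and supermodular. Hence the FKG inequality [10] gives $\bar s'=\operatorname{Cov}_t(|x|/n,P)\ge0$.

Let $\Lambda(\xi)=\ln\mathbb E_te^{\xi(|x|-n\bar s(t))}$. Applying (4) to the parameter $\xi_0$ gives $|\Lambda'(\xi)|\le nL|\xi|$ for real $|\xi|\le\delta$. Thus $\Lambda(\xi)\le nL\xi^2/2$. Markov's inequality with $\xi=\pm\delta u$ proves the tail bound. ∎

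We now restore the global interaction. By Lemma 3, the derivative of $t(q+\bar P(t))$ lies between $q$ and $q+1+L$. So there is a unique $t_m>0$ with $t_m(q+\bar P(t_m))=m$.

**Lemma 4** *There are absolute constants $c_0,C_0>0$ with the following property. If $k\le4$ and $t>0$ satisfies*

$$|t(q+\bar P(t))-m|\le1/2, \tag{5}$$

*then $c_0\le\mathbb E_te^{-m\phi(y)}\le1$ and $|s_{mj}(H,m)-\bar s(t)|\le C_0\sqrt{\ln n/n}$.*

**Proof.** Since $q\ge2$, condition (5) gives $t\le m$ and $y(x)\ge\frac12\cdot\frac q{q+1}\ge\frac13$. Hence $\phi(y)\le(y-1)^2/y\le3(y-1)^2$. By Lemma 3,

$$\mathbb E_t\,m\phi(y)\le\frac3m\Big(\frac14+t^2\operatorname{Var}_tP\Big)\le3(1+L).$$

Jensen's inequality gives the first claim with $c_0=e^{-3(1+L)}$.

By (2), it follows that

$$\frac{\mathbb E|A_s^{Sat}|}{\mathbb EZ^2}\le\frac{\mu_t(|x|=sn)}{c_0}.$$

At $s=s_{mj}$ the left side is at least $1/(n+1)$. The tail bound of Lemma 3 now gives the second claim. ∎

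For sampling we use Theorem 1.3 of Anari, Liu and Oveis Gharan [11], in the following form. Let $Y$ be a random subset of an $M$-element set, with full support, and put

$$\Psi(e,f)=\Pr(f\in Y\mid e\in Y)-\Pr(f\in Y\mid e\notin Y).$$

Suppose that $\sum_{f\ne e}|\Psi(e,f)|\le\eta_j$ for every free $e$, under every conditioning of memberships that leaves $j+1$ elements free. Then the Glauber dynamics has spectral gap at least $M^{-1}\prod_{j=1}^{M-1}(1-\eta_j/j)$. Deducing such a hypothesis from a zero-free sector is an idea of [12].

**Lemma 5** *For $k\le4$ and $t>0$, one can sample from $\mu_t$ within total variation distance $\varepsilon$ in time polynomial in $n$, $M$, $t$ and $\ln(1/\varepsilon)$.*

**Proof.** Put $\lambda=e^{t/M}-1$ and expand $\prod_e(1+\lambda x_e)$ over sublists $Y$ of $H$. This gives a joint law of $(x,Y)$ in which $Y$ has probability proportional to $\lambda^{|Y|}2^{-|\bigcup Y|}$. Given $Y$, the vector $x$ equals 1 on $\bigcup Y$ and is uniform elsewhere. (The scopes in $Y$ and the zeros of $x$ form an independent set of the incidence graph. This is the hard-core model mentioned above.) It suffices to sample $Y$.

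Conditioning on $e\notin Y$ deletes $e$. Conditioning on $e\in Y$ also fixes its variables to 1. Both operations lead to a system. In any such system the odds of $e\in Y$ are $\lambda p_e$, where $p_e\in[1/16,1]$ is computed with $e$ deleted.

Differentiating the logarithm of these odds gives $\Psi(e,f)=\partial\ln p_e/\partial\ln\lambda_f$. So (4), with $\xi_f=w\operatorname{sgn}\Psi(e,f)$, gives $\sum_{f\ne e}|\Psi(e,f)|\le L$. All conditional odds lie in $[\lambda/16,\lambda]$, so also $|\Psi(e,f)|\le15/16$.

We may therefore take $\eta_j=\min(L,15j/16)$, and the spectral gap is at least a constant times $M^{-1-2L}$. The Glauber dynamics has nonnegative eigenvalues, and $\Pr(Y=\emptyset)\ge(1+\lambda)^{-M}=e^{-t}$. Started at $\emptyset$, it mixes within the stated time. ∎

In the rest of this section $k\ge5$ is fixed, and implied constants depend only on $k$. We write $\mathcal H$ for entropy, and $\mathcal H(s)$ for the entropy of a bit with mean $s$. The next lemma is a version of the double maximum found in [1]; see also [13].

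**Lemma 6** *For $0\le b\le0.1$ there is $c>0$ such that*

$$\psi(s)=\mathcal H(s)+bs+cs^k$$

*has exactly two global maximum points on $[0,1]$. They satisfy $1/2<s_-<4/5<s_+<1$ and $\psi''(s_\pm)<0$.*

**Proof.** For any $c\ge0$, a maximum point is interior and satisfies $\ln\frac s{1-s}=b+cks^{k-1}$ and $\psi''(s)\le0$. Eliminating $c$ gives

$$(k-1)(1-s)\Big(\ln\frac s{1-s}-b\Big)\le1 . \tag{6}$$

This fails at $s=4/5$, because $\frac45(\ln4-0.1)>1$.

Consider the set of $c\ge0$ with a maximum point in $[0,4/5]$, and the set with one in $[4/5,1]$. These sets are closed and cover $[0,\infty)$. Only the first contains 0, and the second contains all large $c$. So they meet at some $c>0$. This gives maximum points $s_-<4/5<s_+$, and the critical point equation gives $s_->1/2$.

The sign of $\psi''$ is that of $ck(k-1)s^{k-1}(1-s)-1$. Hence $\psi''$ has at most two zeros and $\psi'$ has at most three. The zeros of $\psi'$ are therefore $s_-$, $s_+$ and a minimum point between them. By Rolle's theorem, both zeros of $\psi''$ lie strictly between $s_-$ and $s_+$. ∎

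**Note 2** For $b=0$ and $h=\ln\frac s{1-s}$, the left side of (6) is $(k-1)h/(1+e^h)$. The same expression controls the induction in Lemma 2. Its maximum is $(k-1)\cdot0.278\ldots$, which passes 1 between $k=4$ and $k=5$.

We now build hypergraphs from weighted scopes. The *energy* $\mathcal E(x)$ is the total weight of the scopes $e$ with $x_e=1$. Let $a>0$ be small, define $b$ by $e^b=1+(e^a-1)2^{1-k}$, and take $c,s_\pm$ from Lemma 6. Put $\Delta=s_+-s_-$.

**Definition 4** *Blocks*

Reserve $k-1$ variables, called the *hub*. A block of size $N$ has $N$ *core* variables, and every $k$-set of them is a scope of weight $cN/\binom Nk$. Each core variable $v$ lies in one more scope.

a) In a block of *type I*, this scope consists of $v$ and the hub, and has weight $b$.

b) In a block of *type II*, it consists of $v$ and $k-1$ variables private to $v$, and has weight $a$.

A *unit* is a core variable together with its private variables, if any. The *profile* $\pi$ of a block is the empirical distribution of the values of $x$ on its units. Let $s(\pi)$ be the mean of the core coordinate, and $u(\pi)$ the mean number of ones in a unit. When $x=1$ on the hub, the block has energy $Nf(\pi)+O(1)$, where

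$$f(\pi)=cs^k+bs\quad\text{(type I)},\qquad f(\pi)=cs^k+a\,\pi(1,\dots,1)\quad\text{(type II)}.$$

For each type, put $d(\pi)=\max(\mathcal H+f)-\mathcal H(\pi)-f(\pi)$.

**Lemma 7** *There is a rational $a>0$ for which the following hold. For each type, $d$ vanishes at exactly two profiles $\pi^-$ and $\pi^+$, with $s(\pi^\pm)=s_\pm$. There is $\kappa>0$ such that*

$$d(\pi)\ge\kappa\operatorname{dist}(\pi,\{\pi^-,\pi^+\})^2 . \tag{7}$$

*The gaps $F=f(\pi^+)-f(\pi^-)$ and $U=u(\pi^+)-u(\pi^-)$ are positive, and the ratios $\rho=U/F$ satisfy $\rho_{II}>\rho_I$.*

**Proof.** For type I we have $\mathcal H+f=\psi$, so (7) follows from Lemma 6.

For type II, let $\pi_s$ be the following law. The core bit has mean $s$. If it is 0, the private bits are uniform. If it is 1, they are uniform with probability $e^{-b}$ and all equal to 1 otherwise. Given core bit 1, the all-ones string then has probability $2^{1-k}e^{a-b}$, and every other string has probability $2^{1-k}e^{-b}$. So, with $s=s(\pi)$ and $D$ denoting relative entropy,

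$$\mathcal H(\pi)+f(\pi)=\psi(s)+(k-1)\ln2-D(\pi\,\|\,\pi_s).$$

As $\pi_s$ is affine in $s$, Lemma 6 and Pinsker's inequality give (7) with $\pi^\pm=\pi_{s_\pm}$.

The gaps are

$$F_I=\mathcal H(s_-)-\mathcal H(s_+),\qquad F_{II}=F_I+\big(a2^{1-k}e^{a-b}-b\big)\Delta,$$

$$U_I=\Delta,\qquad U_{II}=\Big(1+\frac{k-1}2(1-e^{-b})\Big)\Delta .$$

By concavity of $\mathcal H$, we have $F_I/\Delta\ge(\mathcal H(1/2)-\mathcal H(4/5))/0.3>0$, uniformly in $a$. As $a\to0$ we have $b=2^{1-k}a+O(a^2)$, and therefore

$$F_{II}/F_I=1+O(a^2),\qquad U_{II}/U_I=1+(k-1)2^{-k}a+O(a^2).$$

Every sufficiently small rational $a$ works. ∎

Fix this $a$. The triple $(s_-,s_+,c)$ solves $\psi'(s_-)=\psi'(s_+)=\psi(s_+)-\psi(s_-)=0$. The Jacobian determinant of these equations is $\psi''(s_-)\psi''(s_+)(s_+^k-s_-^k)\ne0$. Hence Newton's method, from a fixed rational starting point, computes all the constants above to any inverse polynomial accuracy in polynomial time.

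**Definition 5** *Block hypergraphs*

Take blocks with prescribed types and *masses* $w_i\ge1$. Let $W=\sum w_i$ and $\eta=W^{-4}$, and let $N\ge W$ be large. Block $i$ has size $N_i=w_iN/F_i+O(1)$, where $F_i$ and $\rho_i$ are the constants of its type. Put $s_i=s(\pi_i)$ and $z_i=(s_i-s_-)/\Delta$.

A *bonus* is a multilinear polynomial $\Xi$ of degree at most 2 in the $z_i$. Its coefficients are nonnegative with sum at most $W$, and its quadratic terms involve only blocks of type I. If $\Xi\ne0$, we require $W$ to be large. Let $\Xi_0$ be its value when all $s_i=0$. We add weights that contribute energy $\eta N(\Xi-\Xi_0)$ when $x=1$ on the hub, by expanding this expression in the $s_i$.

a) The coefficient of $s_is_j$ is spread evenly over the scopes made of a core variable of block $i$, a core variable of block $j$, and $k-2$ fixed hub variables.

b) The coefficient of $s_i$ is spread evenly over the scopes made of a core variable of block $i$ and the hub.

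A negative coefficient occurs only in b), for type I. It lowers an existing weight $b$ by $O(\eta W)$, so all weights remain nonnegative. Finally, replace every weight by a multiple $jn^{-k}$ within $O(n^{-k})$ of it, where $j\ge0$ is an integer, and list the scope $j$ times. This changes energies by $O(1)$ and gives a hypergraph $H$.

The total weight $T$ and the number of variables $n$ are both $\Theta(WN)$. Also $M=O(n^{k+1})$ and $TP(x)=\mathcal E(x)$. Put

$$\mathcal E_0=\sum_iN_if(\pi_i^-)-\eta N\Xi_0,\qquad S_0=\sum_iN_iu(\pi_i^-).$$

We say that $m$ has *target* $\ell\in[0,W]$ if

$$|m-qT-\mathcal E_0-N\ell|\le1 . \tag{8}$$

For a tuple $\boldsymbol\pi=(\pi_i)$ of arbitrary distributions on the units, define

$$X=\sum_iw_i\frac{f(\pi_i)-f(\pi_i^-)}{F_i}+\eta\Xi-\ell,$$

$$\mathcal C(\boldsymbol\pi)=\sum_i\frac{w_i}{F_i}\,d(\pi_i)+\frac mN\,\phi\Big(1+\frac{NX}m\Big)-\eta\Xi . \tag{9}$$

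We call $\mathcal C$ the *cost*. A *state* is a tuple in which each $\pi_i$ is $\pi_i^-$ or $\pi_i^+$. We identify it with its vector $z$ of zeros and ones. Its *mass* is $\sum w_iz_i$.

**Lemma 8** *Suppose that $m$ has target $\ell$. Then $m=\Theta(n)$, the middle term of (9) is $\Theta(X^2/W)$, and the following hold.*

(a) *With $B=\ln K(T)+\sum_iN_i\max(\mathcal H+f)-\eta N\Xi_0$,*

$$\ln\mathbb EZ^2=B-N\min\mathcal C+O(W\ln N).$$

(b) *Some $x$ with $|x|=ns_{mj}(H,m)$ has a tuple of profiles of cost at most $\min\mathcal C+O(W\ln N/N)$.*

(c) *If $\mathcal C(\boldsymbol\pi)+\eta\Xi(\boldsymbol\pi)\le\sigma^2$, there is a state $z$ such that*

$$\Big|\sum w_iz_i-\ell\Big|\le O(W\sigma)+\eta|\Xi(\boldsymbol\pi)|,\qquad|\Xi(\boldsymbol\pi)-\Xi(z)|=O(W\sigma),$$

*and every $x$ with profiles $\boldsymbol\pi$ satisfies*

$$|x|=S_0+N\sum\rho_iw_iz_i+O(WN\sigma+W).$$

**Proof.** Use (2) with $t=T$. If $x=1$ on the hub, then

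$$\mathcal E(x)=\mathcal E_0+N(X+\ell)+O(W),\qquad y(x)=1+\frac{NX+O(W)}m . \tag{10}$$

Every tuple can be realized by some $x$ up to an error $O(1/N_i)$ in block $i$. Apply (10) to the all-zero and all-one states. Since $0\le\mathcal E\le T$, condition (8) gives $(q-1)T\le m\le(q+2)T$. As $q\ge30$, it follows that $y\in[0.9,1.1]$, and hence that $1+NX/m\in[1/2,2]$ for every tuple. On this interval $\phi'$ is bounded and $\phi(y)=\Theta((y-1)^2)$. This proves the first two assertions.

By (1), setting the hub coordinates to 1 cannot decrease the contribution of $x$. So the total contribution of a tuple of profiles to $\mathbb EZ^2$ is within a factor $2^{k-1}$ of the contribution of its vectors with $x=1$ on the hub. By Stirling's formula, a realizable tuple has

$$\exp\Big(\sum N_i\mathcal H(\pi_i)+O(W\ln N)\Big)$$

such vectors. By (2) and (10), it therefore contributes

$$\exp\big(B-N\mathcal C(\boldsymbol\pi)+O(W\ln N)\big).$$

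There are $e^{O(W\ln N)}$ realizable tuples. Rounding an arbitrary tuple to a realizable one changes $N\mathcal C$ by $O(W\ln N)$. This proves (a).

The vectors with $|x|=ns_{mj}$ contribute at least $\mathbb EZ^2/(n+1)$. So one of them belongs to a tuple contributing at least $e^{-O(W\ln N)}\mathbb EZ^2$. This proves (b).

In (c), each of the first two terms of (9) is nonnegative, and hence at most $\sigma^2$. By (7), every $\pi_i$ is within $O(\sigma)$ of $\pi_i^-$ or $\pi_i^+$, which defines $z$. Also $|X|=O(\sqrt W\sigma)$. The three estimates follow because $f$, $u$ and $s$ are Lipschitz and the coefficients of $\Xi$ sum to at most $W$. ∎

## 2 Dichotomy theorems for the $s_{mj}$ phase transition

We first show that clauses of length at most 4 admit no transition, however they are arranged. The constants in the next two theorems do not depend on the hypergraph.

**Theorem 1** *Let $2\le k\le4$.*

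(a) *There is an absolute constant $C$ such that, for every hypergraph $H$ and all $1\le m\le m'$,*

$$-C\sqrt{\frac{\ln n}n}\ \le\ s_{mj}(H,m')-s_{mj}(H,m)\ \le\ C\ln\frac{m'}m+C\sqrt{\frac{\ln n}n}.$$

(b) *Every sequence of hypergraphs with $n\to\infty$ has a subsequence along which $s_{mj}$ and $n^{-1}\ln\mathbb EZ^2$, taken at $m=\lceil rn\rceil$, converge for all $r>0$. Both limits are real analytic functions of $r\in(0,\infty)$, and the first is nondecreasing.*

**Proof.** (a) Since $\bar P$ is nondecreasing, the definition of $t_m$ gives $1\le t_{m'}/t_m\le m'/m$. By Lemma 3,

$$0\le\bar s(t_{m'})-\bar s(t_m)\le L\ln(m'/m).$$

Now apply Lemma 4 at $m$ and at $m'$.

(b) The functions $\tau\mapsto\bar s(n\tau)$ and $\tau\mapsto\bar P(n\tau)$ are holomorphic and bounded by 2 on the fixed sector $\Omega$. By Montel's theorem, along a subsequence they converge locally uniformly to holomorphic functions $\Sigma$ and $\Pi$. Both are nondecreasing on $(0,\infty)$, with values in $[0,1]$.

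The map $\tau\mapsto\tau(q+\Pi(\tau))$ is a real analytic bijection of $(0,\infty)$ with derivative at least $q$. So it has an increasing real analytic inverse $\tau(r)$. The approximating maps also have derivative at least $q$, and hence $t_{\lceil rn\rceil}/n\to\tau(r)$. By Lemma 4,

$$s_{mj}(H,\lceil rn\rceil)\to\Sigma(\tau(r)),$$

which is analytic and nondecreasing.

By (2) and the definition of $\bar P$,

$$\mathbb EZ^2=K(t)\,G(t)\,\mathbb E_te^{-m\phi(y)},\qquad \ln G(t)=n\ln2+\int_0^t\bar P . \tag{11}$$

At $t=t_m$, the last factor of $\mathbb EZ^2$ lies in $[c_0,1]$. By dominated convergence, $n^{-1}\ln\mathbb EZ^2$ tends to

$$(2-kr)\ln2+r\ln\frac r{\tau(r)}+q\,\tau(r)-r+\int_0^{\tau(r)}\Pi ,$$

which is also analytic. ∎

**Theorem 2** *Let $2\le k\le4$. There is a randomized algorithm which, given $H$, $m$ and $0<\varepsilon<1$, runs in time polynomial in $n$, $M$, $m$ and $1/\varepsilon$. With probability at least $3/4$, it returns $\mathbb EZ^2$ within a factor $1\pm\varepsilon$ and $s_{mj}(H,m)$ within an additive error $O(\sqrt{\ln n/n})$.*

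**Proof.** Let $0<t\le m$. By Lemma 5 and Hoeffding's inequality, we can estimate the $\mu_t$-mean of any efficiently computable $[0,1]$-valued function in polynomial time. The additive error and the failure probability can both be made inverse polynomial.

The function $t(q+\bar P(t))$ has bounded derivative and takes the value $m$ at $t_m\le m/2$. Estimating it on a sufficiently fine grid of constant mesh, we find $t$ satisfying (5). By Lemma 4, an estimate of $\bar s(t)$ within $1/n$ approximates $s_{mj}$ as required.

For the second moment we use (11). The factor $K(t)$ is explicit. Since $\bar P$ is monotone with values in $[0,1]$, a Riemann sum of mesh at most $\varepsilon/10$ gives its integral within $\varepsilon/10$. Estimating each value within $\varepsilon/(10m)$ adds at most $\varepsilon/10$. Finally, $e^{-m\phi(y)}$ takes values in $[0,1]$ and has mean at least $c_0$. So its mean can be estimated within a factor $1\pm\varepsilon/10$. ∎

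For $k\ge5$, the number of clauses prescribes the total mass of the blocks in the upper phase. It does not prescribe which blocks these are. A small increase in $m$ can then replace a block of type II by a slightly heavier block of type I, which yields less similarity.

**Theorem 3** *For every $k\ge5$ there are $\gamma,C>0$ with the following property. For every $J\ge1$ there are hypergraphs $H$, with $n$ arbitrarily large, such that*

$$s_{mj}(H,m+1)\le s_{mj}(H,m)-\gamma/J$$

*for at least $J$ different values of $m\le Cn$.*

**Proof.** Take $\Xi=0$, with $J$ blocks of type II and mass 1, and $J$ blocks of type I and mass $1+\alpha$. We first choose $0<\alpha<1/(2J)$ small, and then let $N\to\infty$. Put

$$m_j=\lceil qT+\mathcal E_0+N(J+j\alpha)\rceil\qquad(0\le j\le J).$$

Each integer $m\in[m_0,m_J]$ has a target $\ell\in[J,J+J\alpha]$. A state with exactly $J$ ones has cost $O_J(\alpha^2)$. So Lemma 8(b) supplies a tuple to which Lemma 8(c) applies with $\sigma=O_J(\alpha)$. The resulting state has mass $J+O_J(\alpha)$, and hence has exactly $J$ ones when $\alpha$ is small.

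Let $j(m)$ be the number of these ones that belong to blocks of type I. Then

$$n\,s_{mj}(H,m)=S_0+N\big(\rho_{II}J-(\rho_{II}-\rho_I)\,j(m)+O_J(\alpha)\big). \tag{12}$$

Choose $\alpha$ so that the error term in parentheses has modulus at most $(\rho_{II}-\rho_I)/4$.

At $m=m_j$, use the target $J+j\alpha$. It is the mass of a state, so the minimum cost is 0. Lemma 8(c) now applies with $\sigma=o(1)$, and the resulting state has mass $J+j\alpha+o(1)$. Hence $j(m_j)=j$ for large $N$.

Each of the $J$ intervals $[m_j,m_{j+1})$ therefore contains an $m$ with $j(m+1)\ge j(m)+1$. By (12), $s_{mj}$ falls there by at least $(\rho_{II}-\rho_I)N/(2n)$. Since $n=O(JN)$ and $m=O(n)$, with constants depending only on $k$, the theorem follows. ∎

The competition between the two types can also be made to depend on the answer to an NP-complete problem.

**Theorem 4** *For every $k\ge5$ there are $\gamma,C>0$ such that the following problems are NP-hard, even for inputs $(H,m)$ with $m\le Cn$:*

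(a) *finding $s_{mj}(H,m)$ within an additive error $\gamma$;*

(b) *for any fixed $\varepsilon>0$, finding $\mathbb EZ^2$ within a factor $\exp(n^{1-\varepsilon})$.*

**Proof.** We reduce from the problem of deciding whether a graph $\Gamma$ on $g$ vertices has a clique of size $j$, where $2\le j\le g$. We may assume that $g$ is large, and $o(1)$ refers to $g\to\infty$. Take the following blocks:

- one block of type I and mass 1 for each vertex of $\Gamma$;
- one large block of type I and mass $g^2$;
- one block of type II and mass $g^2+j$, with coordinate $z_*$.

Choose $m$ with target $\ell=g^2+j$, and use the bonus

$$\Xi=\sum_{\{u,v\}\in E(\Gamma)}z_uz_v+\Big(\binom j2-\frac12\Big)z_* .$$

Its coefficients sum to at most $g^2\le W$. Let $N=W^\beta$, where $\beta\ge6$ is a fixed integer. For part (b), we also require $\varepsilon(\beta+1)>5$. The pair $(H,m)$ can be constructed in polynomial time, and $B$ and $S_0$ can be computed within 1.

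Call a state *admissible* if its mass is $\ell$. There are two kinds. Either $z_*=1$ and all other coordinates vanish, or $z_*=0$ and the ones are the large block of type I and exactly $j$ vertex blocks. Let $\Xi^*$ be the maximum of $\Xi$ over admissible states.

**Case 1** If $\Gamma$ has a clique of size $j$, then $\Xi^*=\binom j2$, and every maximizer has $z_*=0$.

**Case 2** Otherwise $\Xi^*=\binom j2-\frac12$, and the only maximizer has $z_*=1$.

In both cases, an admissible state that is not a maximizer has $\Xi\le\Xi^*-\frac12$.

At an admissible state $X=\eta\Xi$, so its cost is $-\eta\Xi+O(\eta^2W)$. Thus $\min\mathcal C\le-\eta(\Xi^*-o(1))$.

Conversely, consider any tuple with

$$\mathcal C(\boldsymbol\pi)\le-\eta\big(\Xi^*-\tfrac1{10}\big). \tag{13}$$

Since $|\Xi|=O(W)$, Lemma 8(c) applies with $\sigma^2=O(\eta W)$, for which $W\sigma=O(W^{-1/2})$. The resulting state $z$ has integer mass within $o(1)$ of $\ell$, so it is admissible. Moreover,

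$$\mathcal C(\boldsymbol\pi)\ge-\eta\,\Xi(\boldsymbol\pi)=-\eta(\Xi(z)+o(1)).$$

Comparing with (13), we see that $z$ is a maximizer. It also follows that $\min\mathcal C=-\eta(\Xi^*+o(1))$.

Because $\beta\ge6$, we have $W\ln N=o(\eta N)$. Lemma 8(a) therefore gives

$$\ln\mathbb EZ^2=B+\eta N(\Xi^*+o(1)).$$

The values of $\Xi^*$ in the two cases differ by $1/2$. Also $\eta N=W^{\beta-4}$ and $n=\Theta(W^{\beta+1})$, so $n^{1-\varepsilon}=o(\eta N)$. An approximation as in (b) thus decides the clique problem.

The tuple supplied by Lemma 8(b) satisfies (13), so its state is a maximizer. By Lemma 8(c),

$$s_{mj}(H,m)=\frac{S_0+\rho N\ell}{n}+o(1),$$

where $\rho=\rho_I$ in Case 1 and $\rho=\rho_{II}$ in Case 2. Since $N\ell=\Theta(n)$, these two computable values differ by at least a positive constant depending only on $k$. Taking $\gamma$ to be a third of that constant proves (a). ∎

## 3 Conclusion

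The condition $k\ge5$ in the theorem of Xu and Li is a property of randomly signed clauses, and does not come from the uniform choice of their variables. For $k\le4$, the influence of one agreement on the others contracts on every hypergraph and at every density. The similarity curve is then monotone and analytic in the limit, and it can be approximated efficiently. For $k\ge5$, a uniform block has two phases, and such blocks are enough to produce downward jumps and NP-hardness. Thus the clause length at which the uniform model first shows a jump is also the exact threshold for approximating the second moment on general hypergraphs, unless NP = RP.

These results concern the expected pair counts by which the major similarity degree is defined. They make no claim about the solutions of a typical formula. The constructions for $k\ge5$ use repeated scopes and variables of unbounded degree, and we do not know whether Theorems 3 and 4 hold for simple hypergraphs of bounded degree.
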